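# On the Existence of Locating Functions for Local Linear Estimators with Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform convergence theorems for the functional local linear estimator require a locating function that is comparable in modulus with the distance, Lipschitz in the target point and asymptotically centred on small balls. We ask whether such a function exists on a set of positive probability, for a law without atoms on a complete separable metric space.

When the small ball probabilities are doubling, we prove that almost every point of such a set either cannot be approached by chains of relatively short steps, or lies in one of countably many subsets totally ordered by the sign of the function. Under the usual nondegeneracy condition, the first alternative is also sufficient on a compact subset. No such function exists for a covariate with a density in $\mathbb R^p$, $p\ge2$.

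For a nondegenerate Gaussian covariate in an infinite dimensional Hilbert space, let $N_m$ count the covariance eigenvalues in $(2^{-m-1},2^{-m}]$. A locating function exists on compact sets of probability arbitrarily close to one if $N_m/\ln m\to\infty$, and on no set of positive probability if $N_m/\ln m\to0$.

*Keywords:* locally modelled regression, locating function, small ball probability, density theorem, Gaussian measure.

## 1. Introduction and preliminaries

Kernel methods for a functional covariate are surveyed in [3]. Their local linear refinement, proposed in [1], fits a straight line in a scalar variable $\beta(X,x)$. This locating function replaces the difference $X-x$ of the real case. Uniform rates were obtained in [8], in [5] and, for dependent data, in [6].

Leulmi and Messaci [5] ask three things of $\beta$. Its modulus must be comparable with the distance, it must be Lipschitz in $x$, and its mean over a small ball must be negligible. On the real line, $X-x$ has these properties wherever the density is continuous and positive. But no other example is given in [5], and the choice $\beta=d$ made there for the real data violates the third condition. Whether the three conditions can hold together, on a set in which a new curve has some chance of falling, does not seem to have been examined.

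The difficulty is that the first two conditions prevent the sign from changing as $x$ moves around a given curve, while the third needs both signs in every small ball. We identify three ways out of this conflict: the design may be ordered like a line, it may have gaps at arbitrarily small scales, or Lebesgue's density theorem may fail for it. For doubling designs we prove that only the first two occur. For Gaussian designs we locate the order of the threshold at which the third one becomes available.

Our ordered sets are monotone metric spaces in the sense of [9], and their construction is a quantitative version of the classical ordering of separating points [12]. The failure of the density theorem for a Gaussian measure is due to Preiss [10]. For certain power law spectra, [11] gives sets of positive measure with uniformly zero density. The recent preprint [13] shows that the theorem fails as soon as the dyadic eigenvalue counts are unbounded, using exceptional balls at arbitrarily small radii. A locating function needs control at all small radii, and we find that this changes the threshold from bounded counts to counts of order $\ln m$.

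Section 2 fixes the model and the hypotheses. Section 3 states the results and derives them from a series of lemmas. Section 4 applies them to several designs. The lemmas are proved in the Appendix.

## 2. The model and the hypotheses

### 2.1. The model

Let $(\mathcal F,d)$ be a complete separable metric space. Let $(X_i,Y_i)$ be independent copies of a pair $(X,Y)$ in $\mathcal F\times\mathbb R$, and assume that the law $P$ of $X$ has no atoms. The local linear estimator of $E(\varphi(Y)\mid X=x)$ is the intercept $a$ in
$$\min_{a,b}\sum_{i=1}^n\big(\varphi(Y_i)-a-b\beta(X_i,x)\big)^2K\big(h^{-1}d(X_i,x)\big).$$

We write $B(x,h)$ for the closed ball, $\Phi_x(h)=P(B(x,h))$, and $P_{x,h}=P(\,\cdot\mid B(x,h))$. "Almost every" refers to $P$.

If $d$ is only a semi-metric, we identify curves at distance zero, and $\beta$ must respect this identification. The convention matters: otherwise one could multiply $d$ by an independent symmetric sign that $d$ does not see, and meet the conditions on $\beta$ trivially.

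### 2.2. The hypotheses on the locating function

Let $S$ be a Borel subset of $\mathcal F$ and $\beta$ a real Borel function on $\mathcal F\times S$. Consider the following conditions, in which all constants are positive.

- **(A)** For $x\in S$ and $h\le h_0$, $\Phi_x(h)>0$ and $\int d^2(u,x)\,dP_{x,h}(u)\ge c_0h^2$.
- **(B1)** For $u\in\mathcal F$ and $x\in S$, $M_1d(u,x)\le|\beta(u,x)|\le M_2d(u,x)$.
- **(B2)** For $u\in\mathcal F$ and $x,x'\in S$, $|\beta(u,x)-\beta(u,x')|\le M_3d(x,x')$.
- **(B3)** As $h\to0$, uniformly on $x\in S$,
$$h\int_{B(x,h)}\beta(u,x)\,dP(u)=o\Big(\int_{B(x,h)}\beta^2(u,x)\,dP(u)\Big).$$

Conditions (B1) and (B2) form hypothesis (U3) of [5], with the arguments in the order in which they enter the estimator. Condition (B3) is the second half of (U6). For a positive $C^1$ kernel on $[0,1]$, (A) is the first half, since the integral appearing there equals $\int_{B(x,h)}(d/h)^2K(d/h)\,dP$.

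**Definition 1.** If (A) and (B1)–(B3) hold, we call $\beta$ a *locating function on $S$*, and we call $S$ *admissible*.

Put $\kappa=\max(1,M_3/M_1)$. Our negative results use only the continuity of $\beta(u,\cdot)$ and the next lemma.

**Lemma 1.** *Let $\beta$ be a locating function on $S$. For $u\in\mathcal F$ and $y,z\in S$,*
$$\beta(u,y)\beta(u,z)\le0\ \Longrightarrow\ d(u,y)+d(u,z)\le\kappa\,d(y,z).\tag{1}$$
*Moreover, there are $c,h_1>0$ such that, for $x\in S$ and $h\le h_1$,*
$$P_{x,h}(\beta(\cdot,x)>0)\ge c,\qquad P_{x,h}(\beta(\cdot,x)<0)\ge c.\tag{2}$$

We let $h$ tend to zero continuously, because $\beta$ is chosen before the bandwidth. Theorem 1 and Proposition 1 below keep their proofs if (A) and (B3) hold only along a sequence $h_n\to0$. Theorem 3(ii) extends to decreasing sequences for which $\Phi_x(h_n)/\Phi_x(h_{n+1})$ is uniformly bounded, since (2) then passes to the intermediate radii.

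## 3. The existence results

### 3.1. Designs with regular small ball probabilities

We use two regularity conditions on a Borel set $S$.

- **(D)** There is $C$ such that $0<\Phi_x(2h)\le C\Phi_x(h)$ for all $x\in S$ and $h\le h_0$.
- **(E)** $P(S)=1$, and there is $C$ such that $\Phi_x(h)\le C\Phi_{x'}(h)$ for all $x,x'\in S$ and $h>0$.

Hypothesis (U1) of [5] requires $\Phi_x(h)$ to be comparable with a single function $\Phi(h)$ on $S$. It implies (D) when $\Phi$ is doubling, for instance a power of $h$. It implies (E) when $P(S)=1$, whatever $\Phi$ is.

**Definition 2.** Let $u\in\mathcal F$ and $0<\varepsilon<1$. Two points $y,y'$ of $S\setminus\{u\}$ are *$(u,\varepsilon)$-adjacent* if
$$d(y,y')<\varepsilon\big(d(u,y)+d(u,y')\big).$$
Joining points by finite chains of adjacent points partitions $S\setminus\{u\}$ into *$(u,\varepsilon)$-components*. A component *reaches* $u$ if $u$ lies in its closure. A point $x\in S$ is *$\varepsilon$-secluded* in $S$ if no $(x,\varepsilon)$-component reaches it, and *secluded* if this holds for some $\varepsilon$.

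**Definition 3.** A set $E\subset S$ is *ordered by $\beta$* if the relation "$u<v$ when $\beta(u,v)>0$" is a strict total order on $E$, and
$$d(u,v)+d(v,w)\le\kappa\,d(u,w)\qquad\text{whenever }u<v<w.\tag{3}$$

On such a set, $\beta$ is the signed distance along a line-like family of curves, up to a bounded factor.

**Theorem 1.** *Let $\beta$ be a locating function on $S$.*

*(i) Suppose that $S$ is contained in a Borel set $T$ satisfying (D). Then almost every point of $S$ is secluded in $T$ or belongs to one of countably many Borel sets ordered by $\beta$.*

*(ii) Suppose that $S$ is connected, and that either (E) holds or $\mathcal F$ is a Euclidean space. Then almost every point of $S$ is a cut point of $S$ and belongs to one of countably many Borel sets ordered by $\beta$.*

The first alternative in (i) has a converse, which needs no doubling.

**Theorem 2.** *Let (A) hold on $S$, and let $S^*$ be the set of points secluded in $S$. For every $\delta>0$ there is an admissible compact set $S'\subset S^*$ with $P(S^*\setminus S')<\delta$. The locating function can be chosen with $|\beta|=d$.*

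Thus a set $T$ satisfying (A) and (D) falls into one of two cases. If its secluded points have positive probability, it has admissible subsets of positive probability. If not, each admissible subset is a countable union of ordered sets, up to a null set. We do not prove a converse for ordered sets, where (B3) demands a further symmetry between the two sides of a point.

Fix a countable dense subset $Z=\{z_1,z_2,\dots\}$ of $S$. For $z\in S$, let $L_\varepsilon(z)$ be the set of $x\in S\setminus\{z\}$ reached by the $(x,\varepsilon)$-component of $z$. Both theorems follow from the next five lemmas.

**Lemma 2.** *(i) Components are open in $S$. For $z\in S$, the set $L_\varepsilon(z)$ is Borel, and so is the set of pairs $(u,x)$ such that $x$ and $z$ lie in the same $(u,\varepsilon)$-component.*

*(ii) Let $C$ be an $(x,\varepsilon)$-component at distance $g>0$ from $x$, and let $d(v,x)\le3g$. Every $(v,\varepsilon/7)$-component that meets $C$ is contained in $C$.*

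In particular, the points that are not $\varepsilon$-secluded form the Borel set $\bigcup_{z\in Z}L_\varepsilon(z)$.

**Lemma 3.** *Let $\beta$ be a locating function on $S$. Assume (D), or (E), or that $\mathcal F$ is Euclidean. Then, for almost every $x\in S$, $\beta(x,\cdot)$ takes both signs on every neighbourhood of $x$ in $S$.*

**Lemma 4.** *Let $S\subset T$ be Borel sets, with $T$ satisfying (D).*

*(i) Almost every point that is secluded in $S$ is secluded in $T$.*

*(ii) Let $0<\varepsilon<1$. Almost every $x\in S$ that is not secluded in $S$ has a neighbourhood such that every $(x,\varepsilon)$-component of $S$ meeting it reaches $x$.*

**Lemma 5.** *Let $\beta$ be a locating function on $S$ and $\varepsilon=1/(5\kappa^3)$. For $a,b\in S$, the set*
$$E_{a,b}=\{x\in L_\varepsilon(a)\cap L_\varepsilon(b):\ \beta(x,a)<0<\beta(x,b)\}$$
*is ordered by $\beta$.*

**Lemma 6.** *Let (A) hold on $S$ and let $S_0\subset S$ be Borel. Suppose that a Borel map $\ell:\mathcal F\times S\to\{0,1,2,\dots\}$ and a constant $k\ge1$ satisfy:*

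*(a) if $\ell(u,x)\ne\ell(u,x')$, then $d(u,x)+d(u,x')\le k\,d(x,x')$;*

*(b) for almost every $x\in S_0$ and every $m$, $P_{x,h}(\ell(\cdot,x)\le m)\to0$ as $h\to0$.*

*Then, for every $\delta>0$, some compact $S'\subset S_0$ with $P(S_0\setminus S')<\delta$ has a locating function with $|\beta|=d$.*

*Proof of Theorem 1.* Take $\varepsilon=1/(5\kappa^3)$. By (1), $\beta(x,\cdot)$ has constant sign on each $(x,\varepsilon)$-component.

In case (i), consider a point $x\in S$ that is not secluded in $T$. Outside a null set, Lemmas 3 and 4 give two components that reach $x$ and carry opposite signs. Each contains a point of $Z$, so $x\in E_{a,b}$ for some $a,b\in Z$. Lemma 5 concludes.

In case (ii), every component reaches $x$, since otherwise it would be open and closed in $S$. Lemma 3 again gives $x\in E_{a,b}$ for almost every $x$. The two signs of $\beta(x,\cdot)$ then disconnect $S\setminus\{x\}$. ∎

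*Proof of Theorem 2.* The set of $\varepsilon$-secluded points increases to $S^*$ as $\varepsilon\downarrow0$. So it suffices to apply Lemma 6 with this set as $S_0$.

For $u\ne x$, let $\ell(u,x)$ be the least $m$ such that $z_m$ lies in the $(u,\varepsilon/7)$-component of $x$, and put $\ell(x,x)=0$. This map is Borel by Lemma 2(i), and (a) holds with $k=7/\varepsilon$.

Let $x\in S_0\setminus Z$. The $(x,\varepsilon)$-component of $z_m$ is at some distance $g_m>0$ from $x$. By Lemma 2(ii), $x$ and $z_m$ lie in different $(u,\varepsilon/7)$-components when $0<d(u,x)<g_m$. Hence $\ell(u,x)\to\infty$ as $u\to x$ with $u\neq x$, which gives (b). ∎

### 3.2. Euclidean and Gaussian designs

In this subsection $\mathcal F$ is a Hilbert space and $d$ is its norm distance. Nothing is assumed on the shape of $S$.

**Proposition 1.** *If $P$ has a density in $\mathbb R^p$ with $p\ge2$, every admissible set has probability zero.*

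In infinite dimension the answer depends on the spectrum. Let $P$ be Gaussian, and centred without loss of generality. Assume that its covariance has an orthonormal eigenbasis $(e_j)$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. For $m\in\mathbb Z$, put
$$I_m=\{j:2^{-m-1}<\lambda_j\le2^{-m}\},\qquad N_m=\#I_m .$$

**Theorem 3.** *(i) If $N_m/\ln m\to\infty$ as $m\to\infty$, there are admissible compact sets of probability arbitrarily close to one.*

*(ii) If $N_m/\ln m\to0$, every admissible set has probability zero.*

Sequences for which neither limit holds are not covered. The proofs rest on three further lemmas.

**Lemma 7.** *Let $P$ be as in Proposition 1, or Gaussian as above. Let $\beta$ be a locating function on $S$, with $P(S)>0$. Then there are Borel sets $A\subset\mathcal F$ and $S_A\subset S$, with $P(S_A)>0$, such that $\{\beta(\cdot,x)>0\}=A$ up to a null set for every $x\in S_A$.*

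**Lemma 8.** *Let $P$ be Gaussian with $N_m=o(\ln m)$, let $A$ be Borel and let $c,h_1>0$. Every Borel set on which $c\le P_{x,h}(A)\le1-c$ for all $h\le h_1$ has probability zero.*

**Lemma 9.** *Let $P$ be Gaussian as above and $c_1=2^{-23}$. Then (A) holds on $\mathcal F$. Moreover, there are Borel sets $G_m$ and integers $m(x,h)$, tending to infinity as $h\to0$, such that:*

- $P(G_m^c)\le2e^{-c_1N_m}$ *for all $m$;*
- $P_{x,h}(G_m)\le2e^{-c_1N_m}$ *whenever $h$ is small, $m=m(x,h)$ and $x\in G_m$.*

*Proof of Proposition 1 and Theorem 3.* If an admissible set has positive probability, Lemma 7 and (2) give $c\le P_{x,h}(A)\le1-c$ for $x\in S_A$ and $h\le h_1$. This contradicts the density theorem in $\mathbb R^p$, and it contradicts Lemma 8 under the assumption of Theorem 3(ii).

Under the assumption of Theorem 3(i), $\sum_{m\ge0}e^{-c_1N_m}<\infty$. So almost every point lies in $G_m$ for all large $m$. Let $\ell(u)$ be the least $n\ge0$ such that $u\in G_m$ for all $m\ge n$, with $\ell=0$ on the exceptional null set.

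This map does not depend on $x$, so condition (a) of Lemma 6 holds. For $m\ge n$ we have $\{\ell\le n\}\subset G_m$ up to a null set, so Lemma 9 gives (b). Apply Lemma 6 with $S=S_0=\mathcal F$. ∎

## 4. Application to some designs

**Principal component scores.** Let $d$ be the Euclidean distance between the first $p\ge2$ scores, and suppose that these have a joint density. By Proposition 1, no function of the scores is a locating function on a set of positive probability.

**Random phases.** Let $X(t)=\sum_j a_j\cos(jt+U_j)$ in $L^2[0,2\pi]$, with independent uniform phases and $0<\sum a_j^2<\infty$. The support is a torus, which is connected and has no cut point. By invariance, $\Phi_x(h)$ is the same at all its points, so (E) holds. By Theorem 1(ii), the support is not admissible.

**Step curves.** Let $X=1_{[0,U]}$ in $L^2[0,1]$ with $U$ uniform. Put
$$\beta(1_{[0,s]},1_{[0,t]})=\operatorname{sign}(s-t)\,|s-t|^{1/2},$$
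and $\beta=d$ when the first argument is outside the support. This is a locating function on $\{1_{[0,t]}:1/4\le t\le3/4\}$, with $\kappa=\sqrt2$. The set is connected and has no secluded point, so the ordered alternative cannot be dropped from Theorem 1.

**Random signs.** Let $X=\sum_j3^{-j}\xi_je_j$, with $(e_j)$ orthonormal and independent symmetric signs $\xi_j$. Each cylinder of the support is farther from the rest of the support than twice its own diameter. Hence every point is $1/2$-secluded. Condition (A) holds because $\Phi_x(h/4)\le\Phi_x(h)/2$ for small $h$, so Theorem 2 applies.

**Gaussian curves.** For Brownian motion in $L^2[0,1]$, $N_m\asymp2^{m/2}$ and Theorem 3(i) applies. If $\lambda_j=\exp(-j/(\ln j)^q)$ for large $j$, admissible sets of positive probability exist when $q>1$. They do not exist when $0\le q<1$, which includes geometric decay.

These conclusions concern the hypotheses on $\beta$. Nonexistence means that the convergence theorems do not apply; it does not mean that the estimator is inconsistent. Conversely, we do not claim that hypotheses (U1) and (U5) of [5] hold on the sets constructed here, or that the constructed functions improve prediction.

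## 5. Appendix

We use the following form of the density theorem. For a Borel set $G$, $P_{x,h}(G)\to1$ at almost every $x\in G$ in two cases:

- when $\mathcal F$ is Euclidean [7, Chapter 2];
- when $G$ lies in a set satisfying (D). Here the usual proof by the $5r$-covering lemma [4, Chapters 1–2] applies, since it involves only balls centred in that set.

We call such an $x$ a density point of $G$.

**Proof of Lemma 1.** If the product in (1) is nonpositive, then $|\beta(u,y)-\beta(u,z)|=|\beta(u,y)|+|\beta(u,z)|$. So (B1) and (B2) give (1).

By (A) and (B1), $\int|\beta|\,dP_{x,h}\ge M_1c_0h$. By (B1) and (B3), $\int\beta\,dP_{x,h}=o(h)$ uniformly. Hence the positive and negative parts of $\beta(\cdot,x)$ both have integral at least $M_1c_0h/3$ for small $h$. Since $|\beta|\le M_2h$ on the ball, (2) follows. ∎

**Proof of Lemma 2.** (i) Chains are finite and adjacency is a strict inequality. So components are open, and so is the set of pairs in the statement. For each $n$, the existence of a chain from $z$ to a point at distance less than $1/n$ from $x$ is an open condition on $x$. Intersecting over $n$ gives $L_\varepsilon(z)$.

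(ii) Let $w\in C$, and let $w'$ be $(v,\varepsilon/7)$-adjacent to $w$. Since $g\le d(x,w)$,
$$d(w,w')<\frac\varepsilon7\big(d(x,w)+d(x,w')+6g\big)\le\varepsilon\big(d(x,w)+d(x,w')\big).$$
This excludes $w'=x$ and shows that $w'\in C$. Induction along a chain concludes. ∎

**Proof of Lemma 3.** We first show that every Borel set $G\subset S$ with $P(G)>0$ satisfies
$$\sup_{x\in G}P_{x,h}(G)\to1\qquad(h\to0).\tag{4}$$
Under (D), or in the Euclidean case, take a density point. Under (E), Fubini's theorem gives, for $g\ge0$,
$$\iint g\,dP_{x,h}\,dP(x)=\int g(u)\int_{B(u,h)}\frac{dP(x)}{\Phi_x(h)}\,dP(u)\le C\int g\,dP .$$
Approximating $1_G$ in $L^1(P)$ by Lipschitz functions, we obtain $\int|P_{x,h}(G)-1_G(x)|\,dP(x)\to0$. This implies (4).

For $\rho>0$, let $G$ be the Borel set of $u\in S$ such that $\beta(u,z)\ge0$ for all $z\in Z$ with $d(u,z)<\rho$. By continuity, $\beta(u,x)\ge0$ whenever $u\in G$, $x\in S$ and $d(u,x)<\rho$. Hence, for $h<\rho$,
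$$P_{x,h}(\beta(\cdot,x)<0)\le1-P_{x,h}(G).$$
By (2) and (4), $P(G)=0$. The same holds for $-\beta$. Take the union over rational $\rho$. ∎

**Proof of Lemma 4.** If $x$ is a density point of a Borel set $G\subset T$, then
$$\operatorname{dist}(y,G)=o(d(x,y))\qquad\text{as }y\to x,\ y\in T.\tag{5}$$
Indeed, put $t=d(x,y)$ and suppose that $B(y,\delta t)$ misses $G$, where $0<\delta<1$. Then (D) gives
$$P(B(x,2t)\setminus G)\ge\Phi_y(\delta t)\ge c_\delta\Phi_y(3t)\ge c_\delta\Phi_x(2t),$$
which is impossible for small $t$.

Likewise, for small $\rho$ and fixed $t>0$, the masses $\Phi_y(t)$ are bounded below for $y\in T\cap B(x,2\rho)$. So this set is totally bounded.

(i) Let $x\in S$ be a density point of $S$ that is not secluded in $T$, and fix $\varepsilon<1$. Some $(x,\varepsilon/4)$-component of $T$ reaches $x$. Let $z$ be a point of it.

By (5), choose a small $\rho<d(x,z)$ such that each $y\in T\cap B(x,\rho)$ has a neighbour $\tilde y\in S$ with $d(y,\tilde y)\le\varepsilon\,d(x,y)/10$. The map $y\mapsto\tilde y$ sends $(x,\varepsilon/4)$-adjacent points to $(x,\varepsilon)$-adjacent points.

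Take a chain from $z$ to a point close to $x$, and keep the part after its last visit outside $B(x,\rho)$. This part starts at distance greater than $\rho/2$ from $x$. Its image is a chain in $S$ that starts in the annulus $\{\rho/3\le d(x,\cdot)\le2\rho\}$ and ends close to $x$.

Points of this annulus lying in different $(x,\varepsilon)$-components of $S$ are at least $2\varepsilon\rho/3$ apart. So only finitely many components meet the annulus, and one of them reaches $x$. Thus $x$ is not secluded in $S$.

(ii) Almost every point that is not secluded is a density point of $G=L_{\varepsilon/7}(z)$, and belongs to it, for some $z\in Z$. Let $x$ be such a point. Suppose that an $(x,\varepsilon)$-component $C$ is at a small distance $g>0$ from $x$.

Choose $y\in C$ with $d(x,y)<2g$. By (5), choose $v\in G$ with $d(y,v)<\varepsilon g$. Then $v\in C$ and $d(x,v)<3g$.

The $(v,\varepsilon/7)$-component of $z$ reaches $v$, so it meets the open set $C$. By Lemma 2(ii), $z\in C$. But then $C$ contains the $(x,\varepsilon/7)$-component of $z$, which reaches $x$. This contradicts $g>0$. ∎

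**Proof of Lemma 5.** We begin with a crossing property. Let $C$ be an $(x,\varepsilon)$-component, and let $u\in S\setminus\{x\}$ be such that $\beta(u,\cdot)$ takes both signs on $C$. We claim that
$$\text{some }y\in C\text{ satisfies }\ d(y,u)\le\frac{d(u,x)}{2\kappa^2}\ \text{ and }\ \beta(x,u)\beta(x,y)>0.\tag{6}$$
There are adjacent $y,y'\in C$ with $\beta(u,y)\beta(u,y')\le0$. By (1), the sum $s=d(u,y)+d(u,y')$ satisfies $s\le\kappa\varepsilon(s+2d(u,x))$. Hence $s\le d(u,x)/(2\kappa^2)$. The statement on signs follows from (1) with $x$ as first argument.

Let $u\ne v$ be in $E_{a,b}$. If $\beta(u,v)>0$, then $\beta(u,\cdot)$ takes both signs on the $(v,\varepsilon)$-component of $a$, because this component reaches $v$. On that component $\beta(v,\cdot)<0$, so (6) gives $\beta(v,u)<0$. If $\beta(u,v)<0$, the component of $b$ gives $\beta(v,u)>0$ in the same way.

Thus exactly one of $u<v$ and $v<u$ holds. If $u<v$ and $v<w$, then $\beta(v,u)<0<\beta(v,w)$, and (1) gives (3).

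To prove transitivity, suppose in addition that $w<u$. Let $C$ be the $(v,\varepsilon)$-component of $a$. By (6) and (3), it contains a point $y$ with
$$d(y,u)\le\frac{d(u,v)}{2\kappa^2}\le\frac{d(u,w)}{2\kappa}.$$
By (1), $\beta(w,y)$ has the sign of $\beta(w,u)$, which is positive. Since $\beta(w,a)<0$, the function $\beta(w,\cdot)$ takes both signs on $C$. Then (6) gives $\beta(v,w)<0$, contradicting $v<w$. ∎

**Proof of Lemma 6.** Since $P$ has no atoms, there are Borel maps $r_j:\mathcal F\to\{-1,1\}$ that are independent and centred under $P$. Being orthonormal, they tend weakly to zero, uniformly against any totally bounded subset of $L^2(P)$.

The indicators of a nested family of sets form such a subset. So, for each $x$ and $m$,
$$\Delta_{m,j}(x):=\sup_{h>0}\Big|\int_{B(x,h)}r_j(u)\,1\{\ell(u,x)=m\}\,dP(u)\Big|\to0\qquad(j\to\infty).$$
All suprema over radii below are measurable in $x$, by right continuity in $h$.

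Using (b), choose radii $t_m\downarrow0$, and then indices $j_m$, such that
$$\sup_{h\le t_m}P_{x,h}(\ell(\cdot,x)\le m)\le\frac1m,\qquad\Delta_{m,j_m}(x)\le2^{-m}\Phi_x(t_m)$$
outside a subset of $S_0$ of probability at most $2^{-m}$. Put $j_0=1$ and define
$$s(u,x)=r_{j_{\ell(u,x)}}(u),\qquad\beta(u,x)=s(u,x)\,d(u,x).$$
Then (B1) is clear, and (a) gives (B2) with $M_3=k$.

For almost every $x\in S_0$, the two bounds above hold for all large $m$. For such $m$ and $t_{m+1}<h\le t_m$, splitting according to the value of $\ell$ gives
$$\Big|\int s(u,x)\,dP_{x,h}(u)\Big|\le\frac1m+\sum_{l>m}2^{-l}.$$
So this integral tends to zero with $h$. By Egorov's theorem and inner regularity, the convergence is uniform on a compact $S'\subset S_0$ with $P(S_0\setminus S')<\delta$.

Finally, $d(u,x)=\int_0^h1\{u\notin B(x,t)\}\,dt$ on $B(x,h)$. Hence
$$\Big|\int\beta(u,x)\,dP_{x,h}(u)\Big|\le2h\sup_{t\le h}\Big|\int s(u,x)\,dP_{x,t}(u)\Big|=o(h)$$
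uniformly on $S'$. Together with (A), this is (B3). ∎

**Proof of Lemma 7.** Let $e_1,e_2$ be the first two basis vectors. By Fubini's theorem and the density theorem on the line, for almost every $x\in S$, zero is a density point of $\{t:x+te_i\in S\}$ for $i=1,2$. Fix such an $x$.

For each $e\in\{e_1,-e_1,e_2\}$, there are $t_0>t_1>\dots\to0$ with
$$y_i=x+t_ie\in S,\qquad t_i-t_{i+1}<\frac{t_i}{2\kappa}.$$
Choose $z_e\in Z$ within $t_0/(2\kappa)$ of $y_0$.

Suppose that $u\ne x$ satisfies $\langle u-x,e\rangle\le\|u-x\|/\sqrt2$. Then $\|u-y_i\|\ge t_i/\sqrt2$ for all $i$. By (1), the numbers $\beta(u,z_e),\beta(u,y_0),\beta(u,y_1),\dots$ have the same sign. By continuity, this is the sign of $\beta(u,x)$.

For any $u\ne x$, the inequality assumed on $u$ fails for at most one of the three directions. Hence $\beta(u,x)>0$ exactly when at least two of the three numbers $\beta(u,z_e)$ are positive.

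So, apart from the point $x$, the set $\{\beta(\cdot,x)>0\}$ belongs to a countable family of Borel sets $A$, indexed by $Z^3$. The corresponding sets
$$S_A=\{x\in S:P(A\triangle\{\beta(\cdot,x)>0\})=0\}$$
are Borel and cover almost all of $S$. One of them has positive probability. ∎

**Proof of Lemma 8.** We write a Gaussian weight as a mixture of balls, a device also used in [13].

Let $\theta=2^m$ and draw $\chi$ from $P$. Given $\chi$, draw $U$ with density proportional to $e^{-\theta\|u-\chi\|^2}$ with respect to $P$. Put $R=\|U-\chi\|^2+\mathcal E/\theta$, where $\mathcal E$ is an independent standard exponential variable.

Given $\chi$, the law of $(U,R)$ is proportional to $e^{-\theta r}1\{\|u-\chi\|^2\le r\}\,dP(u)\,dr$. Therefore
$$U\text{ has conditional law }P_{\chi,\sqrt R}\text{ given }(\chi,R).\tag{7}$$

Put $\rho_j=2\theta\lambda_j/(1+2\theta\lambda_j)$. Given $\chi$, the coordinates $U_j$ are independent normal variables with means $\rho_j\chi_j$ and variances $(1-\rho_j)\lambda_j$. Hence
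$$ER\le2\sum_j(1-\rho_j)\lambda_j+\frac1\theta\to0\qquad(m\to\infty).$$

Unconditionally, the $U_j$ are independent centred normal variables with variances $(1-\omega_{m,j})\lambda_j$, where $\omega_{m,j}=\rho_j(1-\rho_j)\le1/4$. Since $\sum_j\omega_{m,j}<\infty$, the law of $U$ has a density $D_m$ with respect to $P$. A Gaussian integral in each coordinate gives
$$\int D_mD_{m'}\,dP=\prod_j(1-\omega_{m,j}\omega_{m',j})^{-1/2}\le\exp\Big(\sum_j\omega_{m,j}\omega_{m',j}\Big).$$
For $j\in I_i$ we have $\omega_{m,j}\le2^{1-|m-i|}$. Since $N_i=o(\ln i)$,
$$\sum_j\omega_{m,j}\omega_{m',j}\le4\cdot2^{-|m-m'|/2}\sum_iN_i2^{-|m-i|/2}=2^{-|m-m'|/2}\,o(\ln m).$$

Now choose $m$ uniformly among $n^2+n,n^2+2n,\dots,2n^2$, independently of $\chi$. Property (7) persists, $\chi$ still has law $P$, and $ER\to0$ as $n\to\infty$. The density $\bar D$ of $U$ satisfies
$$\int\bar D^2\,dP\le n^{-1}e^{o(\ln n)}+\exp\big(2^{-n/2}o(\ln n)\big)\to1 .$$
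So the law of $U$ tends to $P$ in total variation.

Let $U'$ be a conditionally independent copy of $U$ given $(\chi,R)$, and put $\pi=P_{\chi,\sqrt R}(A)$. Then $\|U-U'\|\le2\sqrt R$. For every bounded Lipschitz function $f$,
$$2E\,\pi(1-\pi)=E|1_A(U)-1_A(U')|\le2E|1_A-f|(U)+2\operatorname{Lip}(f)\,E\sqrt R .$$
The right side tends to $2\int|1_A-f|\,dP$, which can be made arbitrarily small. Hence $E\,\pi(1-\pi)\to0$.

On the other hand, a set $S_A$ as in the statement gives $\liminf E\,\pi(1-\pi)\ge c(1-c)P(S_A)$. So $P(S_A)=0$. ∎

**Proof of Lemma 9.** *Small ball estimates.* Let $h^2\le\lambda_1$, $B'=B(x,h/3)$ and $v=(2h/3)e_1$. The Cameron–Martin formula and the inequality $\cosh\ge1$ give
$$P(B'+v)+P(B'-v)\ge2e^{-2/9}P(B')\ge P(B').$$
The three balls $B'$ and $B'\pm v$ lie in $B(x,h)$ and overlap only in null sets. Hence
$$\Phi_x(h)\ge2\Phi_x(h/3),\tag{8}$$
which gives (A) with $c_0=1/18$.

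Put $F(t)=P(\|X-x\|^2\le t)$ and $r=h^2$. Gaussian measures are log-concave [2], and the set $\{(u,t):\|u-x\|^2\le t\}$ is convex. So $F$ is log-concave. If $\theta$ is the right derivative of $\ln F$ at $r$, then
$$F(t)\le F(r)e^{\theta(t-r)}\qquad(t\in\mathbb R).\tag{9}$$
By (8), $F(9r)\ge2F(r)$ for small $r$, so $\theta\ge(\ln2)/(8r)$. Define $m=m(x,h)$ by
$$2^{-8}<\theta2^{-m}\le2^{-7}.$$
Then $m(x,h)\to\infty$ as $h\to0$.

*The sets $G_m$.* Write $N=N_m$, $\tau=2^{-m}$, $\alpha=2^{-12}$ and $b=\alpha\tau$. Let $\Pi$ be the projection on the coordinates in $I_m$. Let $\eta$ be independent of $X$, with independent $\mathcal N(0,b)$ coordinates in $I_m$ and zero coordinates elsewhere. Let $\Lambda$ be the density of $X+\eta$ with respect to $P$, and set
$$G_m=\{u:\ \|\Pi u\|^2\le2N\tau,\ \ \Lambda(u)\ge e^{-4\alpha^2N}\}.$$

Since $b/\lambda_j\le2\alpha$ for $j\in I_m$,
$$\int\Lambda^{-1}\,dP=\prod_{j\in I_m}\frac{1+b/\lambda_j}{\sqrt{1+2b/\lambda_j}}\le e^{2\alpha^2N}.$$
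Markov's inequality and the bound $\Pr(\chi^2_N>2N)\le(2/e)^{N/2}$ give $P(G_m^c)\le2e^{-c_1N}$.

*The mass of $G_m$ in a ball.* Let $m=m(x,h)$, $x\in G_m$ and $B=B(x,h)$. By the definition of $G_m$,
$$P(G_m\cap B)\le e^{4\alpha^2N}\Pr(X+\eta\in G_m\cap B).\tag{10}$$

Put $W=X+\eta-x$, $k=2\theta$ and $k'=k/(1-2kb)$. As $2kb\le1/2$, we have $0\le k'-k\le4k^2b$. On the event in (10), $\|W\|^2\le r$ and $\|\Pi W\|^2\le8N\tau$. Since $32k\tau\le1/2$, on this event
$$Q:=k\|W\|^2+(k'-k)\|\Pi W\|^2\le kr+kbN/2 .$$
Integrating over $\eta$ gives
$$E(e^{-Q}\mid X)=(1-2kb)^{N/2}e^{-k\|X-x\|^2}\le e^{-kbN-k\|X-x\|^2}.$$
So, by Markov's inequality, the conditional probability of the event is at most
$$\min\big(1,e^{-k(\|X-x\|^2-r+bN/2)}\big)=\int_0^\infty ke^{-ks}\,1\{\|X-x\|^2\le r-bN/2+s\}\,ds .$$

Taking expectations and using (9) with $k=2\theta$, the probability in (10) is at most $2F(r)e^{-\theta bN/2}$. Finally, $\theta b/2>2^{-21}$ and $4\alpha^2=2^{-22}$. Hence
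$$P_{x,h}(G_m)\le2e^{-2^{-22}N}\le2e^{-c_1N}.\qquad∎$$
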